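# Optimal rank reduction and prescribed spectra for conic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rank needed by approximate solutions of semidefinite programs. For unit trace, $m$ constraint matrices of spectral norm at most one, and additive error $\varepsilon\le1/10$, the worst-case rank is $\Theta(\min\{\sqrt m,\ \varepsilon^{-1}\sqrt{\ln(2+\varepsilon^2m)}\})$. The classical bound for approximate solutions is $O(\varepsilon^{-2}\ln m)$. Stated in terms of face dimension, our upper bound holds for every symmetric cone. For $m$ inequality constraints of norm at most one, we also prove that prescribing the whole spectrum of a matrix variable costs at most $\sqrt{8\ln m}$ times the spread of that spectrum, compared with the convex relaxation. This bound, and error $\sqrt{8\ln m}/k$ at rank $k$ and unit trace, hold at every second-order critical point of an explicit penalty function.

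## 1 Introduction

This paper concerns solutions of small rank, or of prescribed spectrum, in Symmetric Conic Programming (SCP). The main case is Semidefinite Programming (SDP), where an $n\times n$ solution of rank $k$ can be stored, and searched for, using $nk$ numbers. We work in formally real Jordan algebras (FRJA), which also cover linear and second-order cone programs. Throughout, constraint matrices have spectral norm at most one and errors are additive.

The question arises from the work of Liberti, Poirion and Vu [1]. They use a Random Projection (RP) to replace the $m$ equations of a trace-bounded SCP by $d=O(\varepsilon^{-2}\ln m)$ random combinations. By the Barvinok–Pataki theorem [2, 3], a feasible SDP with $d$ equations has a solution of rank at most $\sqrt{2d}$. If projected solutions met every original equation to within $\varepsilon$, then every feasible unit-trace SDP would have an $\varepsilon$-approximate solution of rank $O(\varepsilon^{-1}\sqrt{\ln m})$.

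That premise is not available: the error bounds in [1], like the later ones of Dey and Xu [4], carry factors that can grow with the problem size. The conclusion is also the square root of the known bound $O(\varepsilon^{-2}\ln m)$ of Barvinok [5], So, Ye and Zhang [6], and Hazan [7]. We show that it is nevertheless true, find its sharp form, and extend it from rank to arbitrary spectra.

**(a) The optimal rank.** For unit trace and $\varepsilon\le1/10$, the worst-case rank is
$$\Theta\Big(\min\Big\{\sqrt m,\ \varepsilon^{-1}\sqrt{\ln(2+\varepsilon^2m)}\Big\}\Big)$$
(Thm. 5.2). In any symmetric cone, an approximate solution exists on a face of dimension $O(\varepsilon^{-2}\ln(2+\varepsilon^2m))$, with no loss in the objective (Thm. 3.6).

**(b) Prescribed spectra.** Suppose $m$ linear inequalities are feasible over the convex hull of the matrices with a given spectrum of spread $\Delta$. Then some matrix with exactly that spectrum violates them by at most $\Delta\sqrt{8\ln m}$, in any dimension (Thm. 3.3). This order is optimal.

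**(c) Local search.** The bound in (b) holds at every second-order critical point of a log-sum-exp penalty. So does the bound $\sqrt{8\ln m}/k$ for the rank-$k$ Burer–Monteiro factorization [8] of a unit-trace SDP. No genericity is assumed, and each such point supplies a dual certificate (Thm. 3.3).

**(d) Retrieval.** For real matrices, we give an unbiased random rounding that does not look at the constraints. At rank $k$ and unit trace it has error $\varepsilon$ on a given constraint with probability at most $2\exp(-\Omega(\varepsilon^2k^2))$, as an RP with $k^2$ rows would. We also give a deterministic algorithm whose matrix iterate is an $n\times O(\varepsilon^{-1}\sqrt{\ln m})$ factor (Thms. 4.2 and 4.3).

The results in [5, 6] concern relative errors for positive semidefinite constraint matrices, where $\varepsilon^{-2}\ln m$ cannot be improved in general [9]. A gain from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ is known in trace estimation, through the deflation step of Hutch++ [10]. Deflation followed by Gaussian rounding is another route to the bare order $\varepsilon^{-1}\sqrt{\ln m}$, although we have not seen this stated. It does not give the sharp logarithm, prescribed spectra, or anything about critical points. For linear programs, the upper bound in (a) is an approximate Carathéodory bound of Reis and Rothvoss [11].

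The closest result to (b) that we know is the iterative rounding of Tantipongpipat et al. [12] for fair principal component analysis, which is the case of rank-$k$ projections. In our normalization its worst-case guarantee is of order $\sqrt m$, against $\sqrt{\ln m}$ here.

As for (c), exact guarantees for the Burer–Monteiro method need rank about $\sqrt{2m}$ and generic data [13, 14]. Mei et al. [15] proved approximate guarantees at small rank for MaxCut and synchronization problems; see also [16]. We borrow their idea of averaging second-order conditions, and apply it to arbitrary constraints. For linear functions on isospectral manifolds, the absence of spurious local minima goes back to Brockett [17].

Sect. 2 fixes the algebraic setting and the primal and dual problems. Sect. 3 proves the approximation results, Sect. 4 treats solution retrieval, and Sect. 5 gives the matching lower bounds. The letter $C$ denotes universal constants.

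## 2 SCPs and Jordan algebras

### 2.1 The spectral and Peirce decompositions

The following facts are in [18, Ch. III–IV]. Let $\mathbb E$ be a finite-dimensional FRJA with product $\circ$, unit $e$ and rank $r$. A *Jordan frame* is a set of primitive idempotents $e_1,\dots,e_r$ with sum $e$ and pairwise products zero. Every $x$ can be written $x=\sum_i\lambda_ie_i$ for some frame, with $\lambda(x)=(\lambda_1\ge\dots\ge\lambda_r)$.

The trace, the rank, the order $x\succeq0$ and the spectral norm $\|x\|=\max_i|\lambda_i|$ are defined through the eigenvalues. We put $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, which is an associative inner product, and $\|x\|_2^2=\langle x,x\rangle$. For every primitive idempotent $q$ we have $\lambda_r\le\langle x,q\rangle\le\lambda_1$.

A frame induces the orthogonal Peirce decomposition $\mathbb E=\bigoplus_i\mathbb Re_i\oplus\bigoplus_{i<j}\mathbb E_{ij}$, with the convention $\mathbb E_{ji}=\mathbb E_{ij}$. Each $u\in\mathbb E_{ij}$ satisfies
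$$e_i\circ u=e_j\circ u=\tfrac12u,\qquad e_l\circ u=0\ \ (l\ne i,j),\qquad u^2=\tfrac12\|u\|_2^2(e_i+e_j).\tag{1}$$

If $q$ is a sum of frame elements, the Peirce spaces indexed by those elements span a FRJA $\mathbb E(q)$ with unit $q$, which depends only on $q$. Its primitive idempotents are primitive in $\mathbb E$. Hence orthogonal projection onto $\mathbb E(q)$ does not increase the spectral norm.

Every FRJA is a direct sum of simple ones. In a simple FRJA all the $\mathbb E_{ij}$ have the same dimension $a$, so $\dim\mathbb E=r+ar(r-1)/2$. We have $a=1$ for the real symmetric matrices $\mathbb S^n$, $a=2$ for Hermitian matrices, and $a=N-2$ for the second-order cone in $\mathbb R^N$.

We need two inequalities. Let $A^{ij}$ be the component of $A$ in $\mathbb E_{ij}$. By (1), $\langle A^2,e_i\rangle=\langle A,A\circ e_i\rangle\ge\frac12\sum_{j\ne i}\|A^{ij}\|_2^2$, whence
$$\sum_{j\ne i}\|A^{ij}\|_2^2\le2\|A\|^2.\tag{2}$$
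For two frames the matrix $(\langle e_i,e_j'\rangle)$ is doubly stochastic. Birkhoff's theorem therefore gives
$$\min\{\langle S,x\rangle:\lambda(x)=\lambda\}=\sum_i\lambda_i\,\lambda_{r+1-i}(S).\tag{3}$$

### 2.2 Primal and dual problems

Fix $m\ge2$, $b\in\mathbb R^m$, and $A_1,\dots,A_m\in\mathbb E$ with $\|A_l\|\le1$. Let
$$\mathsf{viol}(x)=\max_{l\le m}\big(\langle A_l,x\rangle-b_l\big).$$
For a nonempty compact set $\Omega\subset\mathbb E$, consider the restricted problem and its convex relaxation:
$$\min_{x\in\Omega}\mathsf{viol}(x)\quad(P_\Omega),\qquad\qquad\min_{x\in\operatorname{conv}\Omega}\mathsf{viol}(x)\quad(P).$$
Write $\mathsf v(\cdot)$ for optimal values. Every probability vector $y\in\mathbb R^m$ gives a dual bound
$$g(y):=\min_{x\in\Omega}\Big\langle\sum_ly_lA_l,\,x\Big\rangle-b^\top y\ \le\ \mathsf v(P)\ \le\ \mathsf v(P_\Omega).$$

**Definition 2.1.** We consider two types of sets $\Omega$, each with a scale $\Delta$.

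- **(R)** Bounded rank: $\Omega=\{x\succeq0:\operatorname{tr}x=1,\ \operatorname{rank}x\le k\}$ and $\Delta=1/k$.
- **(S)** Prescribed spectrum: $\Omega=\{x:\lambda(x)=\lambda\}$ and $\Delta=\lambda_1-\lambda_r>0$.

In both cases $g(y)$ can be read off the eigenvalues of $\sum_ly_lA_l$. In case (R), $\operatorname{conv}\Omega=\{x\succeq0:\operatorname{tr}x=1\}$, so $(P)$ is an SCP.

The standard form used in [1] fits this model. Each equation gives two inequalities, and a target value for the normalized objective gives one more. For an SDP, a bound $\operatorname{tr}x\le\theta$ becomes $\operatorname{tr}x=1$ after scaling and bordering the data with a zero row and column.

## 3 Spectral restriction of SCPs

In Sect. 3.1 and 3.2, $\mathbb E$ is simple and $r\ge2$.

### 3.1 Second-order critical points

For $\eta>0$ define the penalty
$$f(x)=\frac1\eta\ln\sum_{l\le m}\exp\big(\eta(\langle A_l,x\rangle-b_l)\big).$$
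Let $y(x)$ be the probability vector proportional to the summands. Then
$$\nabla f(x)=\sum_ly_l(x)A_l,\qquad\nabla^2f(x)[h,h]\le\eta\sum_ly_l(x)\langle A_l,h\rangle^2.\tag{4}$$

**Definition 3.1.** A point $z\in\Omega$ is *second-order critical* if $(f\circ\zeta)'(0)=0$ and $(f\circ\zeta)''(0)\ge0$ for every $C^2$ curve $\zeta$ in $\Omega$ with $\zeta(0)=z$.

Every local minimizer is second-order critical, so such points exist by compactness.

**Lemma 3.2.** *Let $\Omega$ be of type (R) or (S), let $z$ be second-order critical, and let $S=\nabla f(z)$. There is a frame in which $z=\sum_i\lambda_ie_i$ and $S=\sum_is_ie_i$. Moreover, there are numbers $M_{ij}=M_{ji}\ge0$ such that*
$$\sum_{j\ne i}M_{ij}\le\frac{2\eta}a\ \text{ for all }i,\qquad s_i-s_j\le(\lambda_i-\lambda_j)M_{ij}\ \text{ whenever }\lambda_i>\lambda_j.\tag{5}$$

*Proof.* Take any frame of $z$, indices with $\lambda_i>\lambda_j$, and $u\in\mathbb E_{ij}$ with $\|u\|_2^2=2$. Put
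$$e_i(t)=(\cos^2t)\,e_i+(\sin^2t)\,e_j+(\sin t\cos t)\,u,\qquad e_j(t)=e_i+e_j-e_i(t).$$
By (1), these are idempotents of trace one, and they form a frame with the remaining $e_l$. So the curve $\zeta(t)=z+(\lambda_i-\lambda_j)(e_i(t)-e_i)$ has constant spectrum and lies in $\Omega$. Its derivatives are
$$\zeta'(0)=(\lambda_i-\lambda_j)u,\qquad\zeta''(0)=2(\lambda_i-\lambda_j)(e_j-e_i).$$

The first-order condition gives $\langle S,u\rangle=0$. Hence $S\in\bigoplus_\mu\mathbb E(q_\mu)$, where $q_\mu$ is the sum of the $e_i$ with $\lambda_i=\mu$. Decomposing each component of $S$ spectrally in its own subalgebra gives a common frame for $S$ and $z$.

Now use the same curves in this common frame, and let $y=y(z)$. The second-order condition and (4) give
$$2(s_i-s_j)\le(\lambda_i-\lambda_j)\,\eta\sum_ly_l\langle A_l,u\rangle^2.$$
Average this as $u/\sqrt2$ runs over an orthonormal basis of $\mathbb E_{ij}$. We obtain the second part of (5), with $M_{ij}=\frac\eta a\sum_ly_l\|A_l^{ij}\|_2^2$. The first part follows from (2). ∎

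### 3.2 Approximate optimality

**Theorem 3.3.** *Let $\mathbb E$ be simple of rank at least two, let $\Omega$ be of type (R) or (S), and set $\eta=\Delta^{-1}\sqrt{(a\ln m)/2}$. Every second-order critical point $z$ satisfies*
$$\mathsf{viol}(z)\ \le\ g(y(z))+\Delta\sqrt{\frac{8\ln m}a}\ \le\ \mathsf v(P)+\Delta\sqrt{\frac{8\ln m}a}.$$
*For $\mathbb E=\mathbb S^n$ and type (R), this also holds for $z=VV^\top$, where $V$ is any second-order critical point of $V\mapsto f(VV^\top)$ on the unit Frobenius sphere of $\mathbb R^{n\times k}$.*

*Proof.* Use the notation of Lemma 3.2, with $\lambda_1\ge\dots\ge\lambda_r$ and $y=y(z)$. Let $\gamma=\langle S,z\rangle-\min_{x\in\Omega}\langle S,x\rangle$. Since the entropy of $y$ is at most $\ln m$,
$$\mathsf{viol}(z)\le f(z)=\langle S,z\rangle-b^\top y+\frac1\eta\sum_ly_l\ln\frac1{y_l}\le g(y)+\gamma+\frac{\ln m}\eta.$$
By the choice of $\eta$, it suffices to prove $\gamma\le2\eta\Delta^2/a$.

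*Type (S).* Let $J_p$ index $p$ smallest values among the $s_i$. By (3) and summation by parts,
$$\gamma=\sum_{p<r}(\lambda_p-\lambda_{p+1})\Big(\sum_{i\le p}s_i-\sum_{j\in J_p}s_j\Big).\tag{6}$$
Fix $p$ with $\lambda_p>\lambda_{p+1}$, and let $i^*$ maximize $s_i$ over $i\le p$. Cancel the indices common to the two inner sums. Equally many terms remain in each, so by (5) their difference is at most
$$\sum_{j\in J_p,\ j>p}(s_{i^*}-s_j)\le\Delta\sum_{j>p}M_{i^*j}\le\frac{2\eta\Delta}a.$$
The coefficients $\lambda_p-\lambda_{p+1}$ in (6) sum to $\Delta$, which gives the claim.

*Type (R).* If $\lambda_i,\lambda_j>0$, the curve $z+t(e_i-e_j)$ shows that $s_i=s_j$. So $s_i=\langle S,z\rangle$ whenever $\lambda_i>0$. Let $s_j$ be the least eigenvalue of $S$, so that $\gamma=\langle S,z\rangle-s_j$. We may assume $\gamma>0$, and then $\lambda_j=0$.

If $\operatorname{rank}z<k$, the curve $(\cos^2t)z+(\sin^2t)e_j$ lies in $\Omega$. Along it $f$ has second derivative $-2\gamma$ at zero, a contradiction. Hence $\lambda_1,\dots,\lambda_k$ are positive and sum to one. By the Cauchy–Schwarz inequality and (5),
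$$\gamma k^2\le\sum_{i\le k}\frac\gamma{\lambda_i}\le\sum_{i\le k}M_{ij}\le\frac{2\eta}a.$$

For the last statement, every curve we used lifts to a smooth curve through $V$ on the sphere. The curves of Lemma 3.2 multiply $V$ on the left by a plane rotation. The curves $z+t(e_i-e_j)$ rescale two positive singular values. The last curve lifts to $(\cos t)V+(\sin t)vw^\top$, where $e_j=vv^\top$ and $w$ is a unit vector with $Vw=0$. ∎

Thus, for a unit-trace SDP and $k\ge\sqrt{8\ln m}/\varepsilon$, every second-order critical point yields either a solution with violation at most $\varepsilon$ or an infeasibility certificate $g(y)>0$. For rank-$k$ projections we have $\Delta=1$, so the relaxation gap is at most $\sqrt{8\ln m}$, although the constraint values can be of order $k$.

The theorem also covers convex constraints on the ordered eigenvalues, which are usually nonconvex constraints on $x$.

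**Corollary 3.4.** *Let $\mathbb E$ be as above. Let $\Lambda$ be a nonempty compact convex set of decreasingly ordered vectors with $\lambda_1-\lambda_r\le\Delta$, and let $\Omega=\{x:\lambda(x)\in\Lambda\}$. Then $\mathsf v(P_\Omega)\le\mathsf v(P)+\Delta\sqrt{(8\ln m)/a}$.*

*Proof.* Write an optimum of $(P)$ as a convex combination $x=\sum_jt_jz_j$ with $z_j\in\Omega$. Put $\lambda=\sum_jt_j\lambda(z_j)\in\Lambda$ and $\Omega'=\{z:\lambda(z)=\lambda\}$. By (3), $\langle S,x\rangle\ge\min_{z\in\Omega'}\langle S,z\rangle$ for every $S$, so $x\in\operatorname{conv}\Omega'$. Either $\Omega'=\{x\}$, or Thm. 3.3 applies to $\Omega'$. ∎

### 3.3 Approximate feasibility on small faces

Now let $\mathbb E$ be any FRJA, and let $c\in\mathbb E$ be any objective. For $x\succeq0$, let $q$ be the sum of the frame elements with positive eigenvalue, and put $\dim(x)=\dim\mathbb E(q)$. This is the dimension of the smallest face of the cone containing $x$. It equals the support size in linear programming, and $k(k+1)/2$ for a real matrix of rank $k$.

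We lower $\dim(x)$ by a constant factor at a time, as in the partial colouring method of discrepancy theory [19, 20]. Each step solves one extremal problem.

**Lemma 3.5.** *Let $x\succeq0$, $\operatorname{tr}x\le1$ and $D=\dim(x)\ge16$. Let $p\ge2$ be an even integer with $2^p\ge8m/D$. There is $x'\succeq0$ with the same trace and objective value as $x$, such that $\dim(x')\le3D/4$ and*
$$\max_l|\langle A_l,x'-x\rangle|\le\delta:=16\sqrt{p/D}.$$

*Proof.* Project the data onto $\mathbb E(q)$, so that we may assume $\dim\mathbb E=D$. Write $\mathbb E=\bigoplus_\beta\mathbb E_\beta$, with $\mathbb E_\beta$ simple of rank $r_\beta$ and dimension $D_\beta$. A subscript $\beta$ denotes the component in $\mathbb E_\beta$. Set
$$\tau_\beta=\frac{8D_\beta}{r_\beta D},\qquad\|h\|_\tau^2=\sum_\beta\frac{\|h_\beta\|_2^2}{\tau_\beta},\qquad\kappa=\frac D{32\,p\,m^{2/p}}.$$

Call an eigenvalue in $\mathbb E_\beta$ *large* if it is at least $\tau_\beta$. Split the spectral decomposition as $x=x^++x^0$, where $x^+$ holds the large eigenvalues. Let $q^0$ be the sum of the other frame elements. Let $Q$ be the compact set of all $z\in\mathbb E(q^0)$ with
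$$0\preceq z_\beta\preceq\tau_\beta q^0_\beta\ \ \forall\beta,\qquad\langle e,z-x^0\rangle=\langle c,z-x^0\rangle=0,\qquad|\langle A_l,z-x^0\rangle|\le\delta\ \ \forall l.$$
Choose $z\in Q$ maximizing
$$\Psi(z)=\|z\|_\tau^2-N(\rho),\qquad\text{where }\ \rho_l=\sqrt\kappa\,\langle A_l,z-x^0\rangle,\quad N(\rho)=\Big(1+\sum_l\rho_l^p\Big)^{2/p}.$$
Put $x'=x^++z$. Only the bound on $\dim(x')$ needs proof.

We first count the *tight* indices, those with $|\langle A_l,z-x^0\rangle|=\delta$. We have $\|z\|_\tau^2\le\operatorname{tr}z\le1$ and $\Psi(z)\ge\Psi(x^0)\ge-1$. So $N(\rho)\le2$, and the number of tight indices is at most
$$\big(2/(\kappa\delta^2)\big)^{p/2}=m2^{-p}\le D/8.$$

Next, let $q'$ be the sum of the frame elements of $z$ whose eigenvalues lie strictly between $0$ and the corresponding $\tau_\beta$. Let $H$ be the subspace of $\mathbb E(q')$ orthogonal to $e$, to $c$ and to all tight $A_l$. For $h\in H$ and small $|t|$ we have $z+th\in Q$.

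Since $s\mapsto s^{2/p}$ is concave,
$$\nabla^2N(\rho)\preceq2p\operatorname{diag}(w),\qquad w_l=\rho_l^{p-2}\Big(1+\sum_j\rho_j^p\Big)^{2/p-1},$$
and Hölder's inequality gives $\sum_lw_l\le m^{2/p}$. The second-order condition at the maximizer $z$ therefore implies
$$\|h\|_\tau^2\le\kappa p\sum_lw_l\langle A_l,h\rangle^2\qquad(h\in H).\tag{7}$$
With respect to $\|\cdot\|_\tau$, the functional $\langle A_l,\cdot\rangle$ has squared norm $\sum_\beta\tau_\beta\|(A_l)_\beta\|_2^2\le\sum_\beta\tau_\beta r_\beta=8$. Summing (7) over a $\|\cdot\|_\tau$-orthonormal basis of $H$ gives $\dim H\le8\kappa p\,m^{2/p}=D/4$. Hence
$$\dim\mathbb E(q')\le D/4+D/8+2\le D/2.$$

Finally, $x^+$ and $z$ share a frame. Apart from the frame elements in $q'$, every frame element on which $x'$ is positive carries a large eigenvalue. Suppose $\mathbb E_\beta$ contains $n_\beta$ of these. The trace bound gives $\sum_\beta n_\beta\tau_\beta\le1$, that is, $\sum_\beta n_\beta D_\beta/r_\beta\le D/8$. The Peirce spaces involving a given frame element of $\mathbb E_\beta$ have total dimension at most $2D_\beta/r_\beta$. So $\dim(x')\le D/2+D/4$. ∎

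**Theorem 3.6.** *Let $\mathbb E$ be any FRJA, let $x\succeq0$ with $\operatorname{tr}x\le1$, and let $d\ge16$. There is $x'\succeq0$ with the same trace and objective value as $x$, such that*
$$\dim(x')\le d,\qquad\max_l|\langle A_l,x'-x\rangle|\le C\sqrt{\frac{\ln(2+m/d)}d}.$$

*Proof.* Apply Lemma 3.5, with the least admissible $p$, for as long as the dimension $D$ exceeds $d$. Each step has error at most $C\sqrt{\ln(2+m/d)/D}$. Read backwards, the values of $D$ start above $d$ and grow by a factor of at least $4/3$. The total error is thus bounded by a geometric series. ∎

## 4 Solution retrieval

In this section $\mathbb E=\mathbb S^n$ with $n\ge2$. We first round a given solution of $(P)$ to $\Omega$. We then compute a low-rank solution without solving $(P)$.

### 4.1 Random rounding of the relaxed solution

A random move from $x$ to $z$ has *cost* $v$ if
$$\mathsf E\exp\langle A,z-x\rangle\le\exp(v\|A\|^2)\qquad\text{for all }A\in\mathbb S^n.$$
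By successive conditioning, a sequence of adaptively chosen moves whose costs always sum to at most $v$ has cost $v$. We use two moves, each attached to an open interval $I$ of length $\ell$. Both preserve the trace, and move only eigenvalues in $I$, keeping them in the closure $\bar I$.

A *pair move* takes orthonormal eigenvectors $u,u'$ with eigenvalues in $I$, and adds $\xi(uu^\top-u'u'^\top)$. Here $\xi$ has mean zero and takes the two extreme values that keep both eigenvalues in $\bar I$. At least one eigenvalue leaves $I$. By Hoeffding's lemma the cost is $2\ell^2$.

A *Haar move* takes a subspace of largest even dimension $2q$ in the eigenspace of the midpoint of $I$. On that subspace it adds $\frac\ell2RJR^\top$, where $J=\operatorname{diag}(I_q,-I_q)$ and $R$ is uniform in $SO(2q)$. Nothing is done if $q=0$. At most one eigenvalue remains at the midpoint.

A function $F$ on $SO(N)$ that is $L$-Lipschitz in the Frobenius norm satisfies $\mathsf E\exp(F-\mathsf EF)\le\exp(CL^2/N)$ [21, Ch. 5]. The function $R\mapsto\langle A,RJR^\top\rangle$ has mean zero and Lipschitz constant at most $2\sqrt{2q}\,\|A\|$. So a Haar move costs $C\ell^2$, however many eigenvalues it moves.

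We combine these moves by rounding binary digits, following Lovász, Spencer and Vesztergombi [22].

**Lemma 4.1.** *For any $x$ and any open interval $I$ of length $\ell$, there is a sequence of $O(n)$ moves on subintervals of $I$, of total cost $C\ell^2$, after which at most one eigenvalue lies in $I$. We call it a* sweep *of $I$.*

*Proof.* Bisect $I$ repeatedly, down to depth $\lceil\log_2n\rceil$. On each bottom interval, use pair moves until at most one eigenvalue remains inside. This takes at most $n$ moves in all, each of cost at most $2\ell^2/n^2$.

Now work upwards, one level at a time. If both halves of an interval have been treated, one Haar move leaves at most three eigenvalues inside it. At most two pair moves then leave at most one. Depth $j$ costs $2^j\cdot C(2^{-j}\ell)^2$, and these costs sum to $O(\ell^2)$. ∎

The spectrum after a sweep is deterministic. Indeed, a multiset in $\bar I$ with at most one element in $I$ is determined by its size and its sum. To reach a prescribed spectrum, we order the sweeps using the tangent-line construction of Chacon and Walsh [23].

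**Theorem 4.2.** *Let $\Omega\subset\mathbb S^n$ be of type (R) or (S), and let $x\in\operatorname{conv}\Omega$. Then $O(n^2)$ moves produce a random $z\in\Omega$ with*
$$\mathsf E\exp\langle A,z-x\rangle\le\exp(C\Delta^2\|A\|^2)\qquad\text{for all }A\in\mathbb S^n.$$
*In particular $\mathsf Ez=x$, and $\mathsf{Prob}[\,|\langle A,z-x\rangle|\ge\varepsilon\,]\le2\exp(-\varepsilon^2/(4C\Delta^2))$ whenever $\|A\|\le1$.*

*Proof.* For type (R), sweep $(0,1/k)$. All positive eigenvalues but at most one are then at least $1/k$, and they sum to one. So the rank is at most $k$.

For type (S), let $\varphi_x(t)=\sum_i(\lambda_i(x)-t)_+$. This function of $t$ is convex and piecewise linear. Its slopes are integers increasing from $-n$ to $0$, and their jumps record the spectrum. Let $\varphi$ be the corresponding function for the prescribed spectrum $\lambda$. Since $\varphi_x(t)$ is convex in $x$, we have $\varphi_x\le\varphi$. Equality holds outside $(\lambda_r,\lambda_1)$. Call $t$ a *contact point* if $\varphi_x(t)=\varphi(t)$.

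Suppose $t_0$ is not a contact point. Let $L$ be the line extending a linear piece of $\varphi$ at $t_0$. Then $I=\{t:L(t)>\varphi_x(t)\}$ is an open interval containing $t_0$ and no contact point.

The function $\max(\varphi_x,L)$ is convex, has integer slopes, is linear on $I$, and equals $\varphi_x$ elsewhere. So it describes a spectrum with no element in $I$, which has the same size, sum and elements outside $\bar I$ as $\lambda(x)$. This must be the spectrum produced by sweeping $I$. The sweep therefore preserves $\varphi_x\le\varphi$, keeps all contact points, and adds $t_0$ to them.

Perform this step at the dyadic points of $[\lambda_r,\lambda_1]$, in order of depth $j=1,\dots,\lceil\log_2n\rceil$. At depth $j$ there are $2^{j-1}$ points. Each swept interval lies between two neighbouring points of smaller depth, so its length is at most $2^{1-j}\Delta$. These sweeps cost $O(\Delta^2)$ in total.

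Then perform the step at an interior point of each bounded linear piece of $\varphi$. This takes fewer than $n$ sweeps, each of length at most $\Delta/n$, so it also costs $O(\Delta^2)$. A convex minorant of $\varphi$ that touches the interior of a linear piece lies above the line extending that piece. Hence the final matrix $z$ has $\varphi_z=\varphi$, that is, $z\in\Omega$.

Every move has mean zero, and the tail bound follows from Markov's inequality. ∎

### 4.2 Retrieval with small storage

Hazan's algorithm [7] appends an eigenvector to the factor $V$ at each iteration. We instead add the eigenvector along a direction in which $V$ is small. The direction is chosen by the method of conditional expectations.

Assume $|b_l|\le1$ for all $l$. Fix an integer $h\ge1$ and a tolerance $\delta\ge0$. Put
$$N=\lceil h^2+h\ln m\rceil,\qquad\eta=h\sqrt{(\ln m)/8},\qquad\Phi_t(V)=\sum_l\exp\big(\eta(\langle A_l,VV^\top\rangle-tb_l/N)\big).$$
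Start from $V=0\in\mathbb R^{n\times2h}$, and for $t=0,\dots,N-1$:

1. Let $y$ be the probability vector proportional to the summands of $\Phi_t(V)$, and let $S=\sum_ly_lA_l$.
2. Find a unit vector $v$ with $v^\top Sv\le\lambda_{\min}(S)+\delta$.
3. In the span of the $h+1$ lowest eigenvectors of $V^\top V$, choose orthonormal vectors $w_1,\dots,w_h$ orthogonal to $V^\top v$.
4. Replace $V$ by whichever of the $2h$ matrices $V\pm N^{-1/2}vw_i^\top$ minimizes $\Phi_{t+1}$.

**Theorem 4.3.** *The final matrix $z=VV^\top$ has unit trace and rank at most $2h$. With $(P)$ the unit-trace SDP,*
$$\mathsf{viol}(z)\le\mathsf v(P)+\delta+\frac{\sqrt{32\ln m}}h.$$

*Proof.* Since $v^\top Vw_i=0$, each iteration adds exactly $1/N$ to the trace. In particular, the $h$-th largest eigenvalue of $V^\top V$ is always at most $1/h$. So the numbers $\xi_{li}=v^\top A_lVw_i$ satisfy $\sum_i\xi_{li}^2\le1/h$.

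Let $\alpha_l=v^\top A_lv-b_l\in[-2,2]$. Then $\sum_ly_l\alpha_l\le g(y)+\delta\le\mathsf v(P)+\delta$. The average of $\Phi_{t+1}/\Phi_t$ over the $2h$ candidates is
$$\sum_ly_l\exp\Big(\frac{\eta\alpha_l}N\Big)\cdot\frac1h\sum_i\cosh\Big(\frac{2\eta\xi_{li}}{\sqrt N}\Big).$$
By the choice of $N$, all the arguments lie in $[-1,1]$. There $\exp s\le1+s+s^2$ and $\cosh s\le1+s^2$, so
$$\ln\frac{\Phi_{t+1}}{\Phi_t}\le\frac{\eta(\mathsf v(P)+\delta)}N+\frac{4\eta^2}{N^2}+\frac{4\eta^2}{h^2N}.$$
Sum over $t$, using $\Phi_0=m$ and $N\ge h^2$. This gives $\eta\,\mathsf{viol}(z)\le\ln\Phi_N\le\eta(\mathsf v(P)+\delta)+2\ln m$, as claimed. ∎

## 5 Optimality of the bounds

We use the $\varepsilon$-net theorem in the following form [24, Thm. 10.2.4]. For a probability measure on $\mathbb R^N$ and $\delta\le1/2$, some set of at most $CN\delta^{-1}\ln(1/\delta)$ points of its support meets every halfspace of measure at least $\delta$. Write $\|\cdot\|_1$ for the trace norm.

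**Lemma 5.1.** *There is a constant $C_1$ with the following property. If $1\le t\le n$ and $m\ge C_1n^2\exp(2t^2)$, then there are $A_1,\dots,A_m\in\mathbb S^n$ with $\|A_l\|\le1$ and*
$$\max_l\langle A_l,h\rangle\ge\frac t{9n}\|h\|_1\qquad\text{for all }h\in\mathbb S^n.$$

*Proof.* Let $W$ have the standard Gaussian law $\gamma$ on $\mathbb S^n$, so that $\mathsf E\|W\|\le2\sqrt n$. Fix $h$ with $\|h\|_1=1$. The set
$$B=\{W:\|W\|\le8\sqrt n,\ \langle W,h\rangle\ge0\}$$
has measure at least $1/4$. Let $U=t\operatorname{sign}(h)/\sqrt n$, so that $\|U\|_2\le t$. By the Cauchy–Schwarz inequality,
$$\gamma(B)=\int_{B+U}\exp\big(\langle W,U\rangle-\tfrac12\|U\|_2^2\big)\,d\gamma(W)\le\gamma(B+U)^{1/2}\exp(t^2/2).$$
Every $W\in B+U$ has $\|W\|\le9\sqrt n$ and $\langle W,h\rangle\ge t/\sqrt n$.

Consider the law of $A=W/(9\sqrt n)$ conditioned on $\|A\|\le1$. It gives measure at least $\exp(-t^2)/16$ to each halfspace $\{\langle A,h\rangle\ge t/(9n)\}$ with $\|h\|_1=1$. The $\varepsilon$-net theorem now supplies the $A_l$. ∎

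Let $\mathsf k(m,\varepsilon)$ be the least $k$ with the following property. For every $n$, all $A_1,\dots,A_m\in\mathbb S^n$ of norm at most one, and every unit-trace $x\succeq0$, some unit-trace $z\succeq0$ of rank at most $k$ satisfies $\max_l|\langle A_l,z-x\rangle|\le\varepsilon$.

**Theorem 5.2.** *(i) For all $m\ge2$ and $0<\varepsilon\le1/10$,*
$$\mathsf k(m,\varepsilon)=\Theta\Big(\min\Big\{\sqrt m,\ \varepsilon^{-1}\sqrt{\ln(2+\varepsilon^2m)}\Big\}\Big).$$
*(ii) Let $m$ be sufficiently large and $\sqrt{\ln m}\le k\le m^{1/4}$. Let $\Omega\subset\mathbb S^{2k}$ be either the set of type (R) or the set of rank-$k$ projections. Then some instance has $\mathsf v(P_\Omega)\ge\mathsf v(P)+\Delta\sqrt{\ln m}/54$.*

*Proof.* Let $n=2k$. A unit-trace $z$ of rank at most $k$ has $\|z-I_n/n\|_1\ge1$, because the difference is traceless and has at least $k$ eigenvalues equal to $-1/n$. A rank-$k$ projection has $\|z-I_n/2\|_1=k$. Let $x$ be $I_n/n$ or $I_n/2$ respectively, so that $x\in\operatorname{conv}\Omega$. Whenever Lemma 5.1 applies, its matrices satisfy
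$$\max_l\langle A_l,z-x\rangle\ge t\Delta/18\qquad\text{for all }z\in\Omega.\tag{8}$$
Part (ii) follows by taking $b_l=\langle A_l,x\rangle$ and $t=\sqrt{\ln m}/3$.

For the lower bound in (i), let $u=\varepsilon^2m$. Suppose that $k$ is at most $c_1$ times the stated minimum, where $c_1>0$ is a small constant. Take $t=\max\{1,19\varepsilon k\}\le n$. The right side of (8) then exceeds $\varepsilon$, so it remains to check that $4C_1k^2\exp(2t^2)\le m$.

If $t=1$, this follows from $k\le c_1\sqrt m$. If $t>1$, then $1<19c_1\sqrt u$. For small $c_1$ we therefore have $u\ge1$, and also $2t^2\le\frac12\ln(2+u)$. Hence
$$4C_1k^2\exp(2t^2)\le4C_1c_1^2\,m\,\frac{\sqrt{2+u}\,\ln(2+u)}u\le m,$$
since the fraction is bounded for $u\ge1$.

For the upper bound in (i), the Barvinok–Pataki theorem gives an exact solution of rank at most $\sqrt{2(m+1)}$. Thm. 3.6, applied with $d=C\varepsilon^{-2}\ln(2+u)$ for a large enough $C$, gives error at most $\varepsilon$ and rank at most $\sqrt{2d}$. ∎

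By (ii), in this range the guarantee of Thm. 3.3 for arbitrary second-order critical points is within a constant factor of the best possible guarantee for global optima.
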